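\documentclass[a4paper,preprint,pre]{revtex4}

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bShat}{\hat{\mathbf{S}}}

\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}
{\hfill$\square$\end{trivlist}}

\begin{document}

\title{A short proof of the sharp noise bound for unbiased Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider large random Boolean networks with $k$ inputs per site and output
noise $p\le1/2$, whose functions are drawn from an unbiased ensemble, that is,
one with zero mean output on uniformly random inputs. Mozeika and Saad showed
that zero is the unique, stable fixed point of the magnetization map when $1-2p$
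is below an explicit constant $b(k)$. We prove this by a single chain of
inequalities, which compares the mean output with the sum of the inputs. The
chain uses only the symmetry of this sum and the convexity of $\sinh$; it needs
no analysis of the majority function and is the same for odd and even $k$. We
also show that the bound is sharp. Standard arguments then recover the
finite-time equation for single-site trajectories, and show that for balanced
functions the stationary equations have no spin-glass solution at any positive
noise level.
\end{abstract}

\maketitle

\section{Introduction}

Boolean networks were introduced by Kauffman~\cite{Kauffman} as a minimal
description of gene regulation. Each of $N$ binary sites reads $k$ randomly
chosen sites through a randomly chosen Boolean function, and these choices stay
fixed while the network evolves. If the outputs are flipped with probability
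$p$, it is natural to ask how large $p$ can be before no choice of functions
sustains an ordered state.

For $N\to\infty$ the magnetization evolves by a one-dimensional map. Such maps
were first obtained in the annealed approximation~\cite{DP} and justified for
Kauffman's ensemble in~\cite{DW,HN}. Mozeika and Saad~\cite{MSletter,MS} derived
the dynamics for an arbitrary distribution of functions by the generating
functional method. Their principal theorem, Proposition~IV.1 of~\cite{MS},
concerns the \emph{unbiased} ensembles, those for which zero magnetization is a
fixed point. It states that this fixed point is unique and stable when
$0\le 1-2p<b(k)$, where
\begin{equation}
b(k)=\frac{2^{k-1}}{k\binom{k-1}{(k-1)/2}}\quad(k\mbox{ odd}),\qquad
b(k)=\frac{2^{k-2}}{(k-1)\binom{k-2}{(k-2)/2}}\quad(k\mbox{ even}).
\label{eq:b}
\end{equation}
For odd $k\ge3$ the same constant gives the threshold for reliable computation
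by noisy formulas~\cite{HW,ES}.

The proofs known to us have two stages. The first shows that a majority function
amplifies the magnetization at least as much as any competitor. This was done by
Mossel~\cite{Mossel} for odd functions and in~\cite{MS} for unbiased ensembles.
The second stage determines the shape of the majority map, which is a binomial
tail~\cite{Mossel,ES,MMP}. In~\cite{MS} this stage is left to an adaptation of a
lemma of Evans and Schulman~\cite{ES}. It is written out in Appendix~D
of~\cite{MSformulas}, where the tail is differentiated, the derivative is
brought to closed form for each parity of $k$, and concavity is deduced. The
shortest version we know obtains that derivative from the Margulis--Russo
formula~\cite{OD}. It still rests on an exact expression for the slope of the
majority map at every magnetization.

The aim of this paper is to remove the second stage. We compare the mean output
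with the \emph{sum} of the inputs, whose average at magnetization $m$ is simply
$km$. The theorem then follows from two pointwise inequalities, displayed
in~(\ref{eq:chain}), and the threshold appears as the reciprocal of the mean
absolute value of a sum of $k$ fair signs. Both devices are classical. One is
the subtraction of a constant from a likelihood ratio, as in the Neyman--Pearson
lemma~\cite{NP}; it also underlies the first stage in~\cite{MS}. The other is
the single-crossing argument behind Chebyshev's inequality for similarly ordered
functions~\cite{HLP}. Our contribution is the choice of comparison that lets
these two steps finish the proof.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:dynamics}
derives its dynamical equations. Section~\ref{sec:results} contains the proof of
the noise bound, which uses only the definition~(\ref{eq:m}) of the
magnetization map, followed by results on the spin-glass state and on memory.
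Section~\ref{sec:discussion} discusses the scope of the argument.

\section{Model\label{sec:model}}

Let $k\ge1$. The spins $S_i(t)\in\{-1,1\}$, $i=1,\dots,N$, are updated in
parallel by
\begin{equation}
S_i(t+1)=\eta_i(t)\,\alpha_i\bigl(S_{i_1}(t),\dots,S_{i_k}(t)\bigr).
\label{eq:rule}
\end{equation}
The inputs $i_1,\dots,i_k$ are uniform on $\{1,\dots,N\}$. The functions
$\alpha_i:\{-1,1\}^k\to\{-1,1\}$ have a common distribution, and an overline
denotes the average over it. The sign $\eta_i(t)$ equals $-1$ with probability
$p\le1/2$. With
\[
\theta=\tanh\beta=1-2p,
\]
a site with function $\alpha$ and input $S=(S_1,\dots,S_k)$ outputs $s$ with
probability $P_\alpha(s|S)=[1+\theta s\alpha(S)]/2$.

A second copy $\hat S_i(t)$ has the same connections and functions but its own
noise. The initial pairs $(S_i(0),\hat S_i(0))$ have a common law $P_0$. All
connections, functions, noise variables and initial pairs are independent.

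We write $\av{\cdot}_m$ for the average over $k$ independent spins of mean $m$,
and $\av{\cdot}=\av{\cdot}_0$ for the uniform average. A function is
\emph{balanced} if $\av{\alpha}=0$. The ensemble is \emph{unbiased} if
$\av{\overline{\alpha}}=0$; its members need not be balanced.

\section{Dynamical equations\label{sec:dynamics}}

Fix $t_{\max}$ and let $Z_i=(\bS_i,\bShat_i)$ be the pair of trajectories of
site $i$ for $0\le t\le t_{\max}$. The equation obtained in~\cite{MS} for their
limiting law is
\begin{multline}
P(\bS,\bShat)=P_0(S(0),\hat S(0))\sum_{\{\bS_j,\bShat_j\}}
\prod_{j=1}^kP(\bS_j,\bShat_j)\\
\times\overline{\prod_{t<t_{\max}}
P_\alpha\bigl(S(t+1)|S_1(t),\dots,S_k(t)\bigr)\,
P_\alpha\bigl(\hat S(t+1)|\hat S_1(t),\dots,\hat S_k(t)\bigr)}.
\label{eq:P}
\end{multline}
To keep the paper self-contained we derive it by the ancestor-tree argument of
Derrida and Weisbuch~\cite{DW} and Hilhorst and Nijmeijer~\cite{HN}. This
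requires no saddle point, and it also proves the self-averaging that is assumed
in~\cite{MS}.

\begin{proposition}\label{prop:tree}
Exactly one probability distribution $P$ solves~(\ref{eq:P}). If
$n=1+k+\dots+k^{t_{\max}}$, then every function $g$ with values in $[0,1]$
satisfies
\begin{equation}
\mathbb{E}\Bigl[\Bigl(\frac1N\sum_{i=1}^Ng(Z_i)-\sum_zP(z)g(z)\Bigr)^2\Bigr]
\le\frac{2n^2}{N},
\label{eq:lln}
\end{equation}
where $\mathbb{E}$ averages over all the randomness.
\end{proposition}

\begin{proof}
Equation~(\ref{eq:P}) fixes the marginal at time $0$ and expresses the marginal
up to time $t+1$ through the marginal up to time $t$. This gives uniqueness. For
existence, run~(\ref{eq:rule}) on the infinite rooted $k$-ary tree, where each
vertex reads its children and has its own independent data (function, initial
pair and noise). The trajectories of the root's children are independent, have
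the same law as those of the root, and are independent of the root's data. The
law $P$ at the root therefore solves~(\ref{eq:P}). Up to time $t_{\max}$ the
root depends only on the data at the $n$ vertices of depth at most $t_{\max}$.

In the finite network choose sites $I,J$ independently and uniformly. List them,
then their inputs, then the inputs of these, down to depth $t_{\max}$. Until a
site is repeated, each of the $2n$ entries is uniform and independent of the
earlier ones, so a repetition has probability at most
$\binom{2n}{2}/N\le2n^2/N$. The list is independent of the data at the sites.
Given no repetition, $Z_I$ and $Z_J$ are thus independent with law $P$. The left
side of~(\ref{eq:lln}) is $\mathbb{E}[\tilde g(Z_I)\tilde g(Z_J)]$, where
$\tilde g=g-\sum_zP(z)g(z)$. Lists without repetition contribute zero, and
$|\tilde g|\le1$.
\end{proof}

Under $P$, let $m(t)$ and $\hat m(t)$ be the means of $S(t)$ and $\hat S(t)$,
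and let $C(t,s)$ and $C_{12}(t)$ be the means of $S(t)S(s)$ and $S(t)\hat S(t)$.
Given $\alpha$ and the input trajectories in~(\ref{eq:P}), the outputs are
independent, and each has mean $\theta$ times the value of $\alpha$ on its
inputs. Hence
\begin{equation}
m(t+1)=f_\alpha(m(t)),\qquad f_\alpha(m)=\theta\av{\overline{\alpha}}_m .
\label{eq:m}
\end{equation}
In the same way $C_{12}(t+1)=F_\alpha(m(t),\hat m(t),C_{12}(t))$ and, for
$t\ne s$, $C(t+1,s+1)=F_\alpha(m(t),m(s),C(t,s))$, where
\begin{equation}
F_\alpha(m,\hat m,q)=\theta^2\sum_{S,\hat S}\prod_{j=1}^k
\left[\frac{1+mS_j+\hat m\hat S_j+qS_j\hat S_j}{4}\right]
\overline{\alpha(S)\alpha(\hat S)} .
\label{eq:F}
\end{equation}

\section{Results\label{sec:results}}

\subsection{Boolean networks}

\subsubsection{Noise upper bound}

Let $X=S_1+\dots+S_k$. Then $\av{X}_m=km$ and $\av{X^2}=k$, and under the
uniform measure $X$ and $-X$ have the same law. The constant~(\ref{eq:b}) enters
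only through de Moivre's formula for the mean deviation~\cite{DZ}, which we
recall with its proof. Put $u(x)=1$ for $x>0$ and $u(x)=-1$ otherwise, so that
$|X|=\sum_jS_ju(X)$. Averaging over $S_k$ first gives
\begin{equation}
\av{|X|}=k\av{S_ku(X)}=k\Pr\bigl(X-S_k\in\{0,1\}\bigr)
=\frac{k}{2^{k-1}}\binom{k-1}{\lfloor k/2\rfloor}=\frac1{b(k)} .
\label{eq:deMoivre}
\end{equation}
To match the form of~(\ref{eq:b}) for even $k$, use
$k\binom{k-1}{k/2}=2(k-1)\binom{k-2}{(k-2)/2}$.

\begin{proposition}\label{prop:main}
For every $k\ge1$ and every unbiased ensemble,
\begin{equation}
|f_\alpha(m)|\le\frac{\theta}{b(k)}\,|m|,\qquad -1\le m\le1 .
\label{eq:main}
\end{equation}
In particular, if $\theta=\tanh\beta<b(k)$, then $m=0$ is the only fixed point
of~(\ref{eq:m}), and it is globally stable: $|m(t)|\le[\theta/b(k)]^t\,|m(0)|$.
\end{proposition}

\begin{proof}
Write $a=\overline{\alpha}$, so that $|a|\le1$ and $\av{a}=0$, and put
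$c=k/\av{|X|}=kb(k)$. The two conditions on $a$ also hold for $-a(S)$ and for
$a(-S)$. By this symmetry and by continuity, it suffices to prove
$c\av{a}_m\le km$ for $m=\tanh h$ with $h>0$. Since
$1+mS_j=\rme^{hS_j}/\cosh h$, we have
$\cosh^k(h)\av{g}_m=\av{g\,\rme^{hX}}$ for every $g$. Therefore
\begin{equation}
\begin{aligned}
\cosh^k(h)\,\bigl[c\av{a}_m-km\bigr]
&=\av{(ca-X)(\rme^{hX}-1)}\\
&\le\av{(c-|X|)\,|\rme^{hX}-1|}\\
&=\av{(c-|X|)\sinh(h|X|)}\\
&\le\frac{\sinh(hc)}{c}\av{(c-|X|)\,|X|}=0 .
\end{aligned}
\label{eq:chain}
\end{equation}
The first line uses $\av{ca-X}=0$. The second uses $|a|\le1$ and the fact that
$X$ and $\rme^{hX}-1$ have the same sign. The third averages over $X$ and $-X$.
For the fourth, convexity puts $\sinh(hy)$ below the line $y\sinh(hc)/c$ for
$0\le y\le c$, where $c-y\ge0$, and above it for $y\ge c$, where $c-y\le0$. The
last average is $c\av{|X|}-k=0$.
\end{proof}

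This completes the proof of the theorem of Mozeika and Saad. The facts that
accompany it in~\cite{MS,MSformulas} can be read off as well.

\emph{Sharpness.} The majority function $\chi(S)=\sgn(X+S_1/2)$ is odd, hence
balanced, and $\chi X=|X|$. In the network built from $\chi$ alone,
$f_\chi(m)=\theta\av{\chi\prod_j(1+mS_j)}$, so $f_\chi(0)=0$ and
$f_\chi'(0)=\theta\av{\chi X}=\theta/b(k)$. If $\theta>b(k)$, then
$f_\chi(m)>m$ for small $m>0$, whereas $f_\chi(1)\le1$. There is therefore a
fixed point in $(0,1]$.

\emph{Optimality of majority.} The first inequality in~(\ref{eq:chain}) is an
equality for $a=\chi$, and its right side does not depend on $a$. Hence
$f_\alpha\le f_\chi$ on $[0,1]$ for every unbiased ensemble, and by symmetry
$f_\alpha\ge f_\chi$ on $[-1,0]$.

\emph{The boundary $\theta=b(k)$.} By Jensen's inequality $\av{|X|}$ is
nondecreasing in $k$, and it equals $1,1,3/2$ for $k=1,2,3$. Thus $b(k)\le1$,
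strictly so for $k\ge3$. For $k\ge3$ the second inequality in~(\ref{eq:chain})
is also strict, because $\sinh$ is strictly convex on $[0,\infty)$ and the
positive values $k$ and $k-2$ of $|X|$ cannot both equal $c$. So for $k\ge3$ and
$\theta=b(k)$, every unbiased ensemble has $|f_\alpha(m)|<|m|$ for
$0<|m|\le1$, and $m=0$ is still the only fixed point.

\subsubsection{Stationary states}

A stationary state is a solution of $m=f_\alpha(m)$ and $q=F_\alpha(m,m,q)$. It
is called paramagnetic if $m=q=0$, and a spin-glass state if $m=0$ and $q\ne0$.
Proposition~IV.2 of~\cite{MS} excludes spin-glass states for balanced functions
when $\theta^2<b(k)$, by a second comparison with majority. The standard Fourier
formula for noise stability~\cite{OD} gives more. (Fourier methods were applied
to Boolean networks in~\cite{KRY}.)

\begin{proposition}\label{prop:q}
If every function of the ensemble is balanced, then
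$|F_\alpha(0,0,q)|\le\theta^2|q|$ for $-1\le q\le1$. Hence, whenever $p>0$, the
point $q=0$ is the only fixed point of $F_\alpha(0,0,\cdot)$, and it is globally
stable.
\end{proposition}

\begin{proof}
For $A\subseteq\{1,\dots,k\}$ put $\alpha_A=\av{\alpha\prod_{j\in A}S_j}$.
Expanding the product in~(\ref{eq:F}) gives
\begin{equation}
F_\alpha(0,0,q)=\theta^2\sum_Aq^{|A|}\,\overline{\alpha_A^2} .
\label{eq:fourier}
\end{equation}
Balance means $\alpha_\emptyset=0$, and Parseval's identity gives
$\sum_A\alpha_A^2=\av{\alpha^2}=1$. The claim follows from $|q|^{|A|}\le|q|$ for
$A\ne\emptyset$.
\end{proof}

Since $b(k)\le1$, this contains Proposition~IV.2 of~\cite{MS}.
Formula~(\ref{eq:fourier}) holds for every ensemble and gives
$F_\alpha(0,0,0)=\theta^2\,\overline{\av{\alpha}^2}$. An ensemble with a
paramagnetic state at some $\beta>0$ must therefore consist of balanced
functions, and then it has no spin-glass state at any finite $\beta$. Thus no
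ensemble has both kinds of stationary state in the range $0<\beta<\infty$, a
possibility left open in~\cite{MS}.

\subsection{Boolean networks with memory}

In the threshold networks treated in~\cite{MS}, the new state of a site may also
depend on its own current state. The trajectory of a site up to time $t+1$ is
then still determined by its own data and by the trajectories of its inputs up
to time $t$. This is the only property of the update rule used in
Proposition~\ref{prop:tree}. That proposition therefore remains true with
transition probabilities $P_\alpha(S(t+1)|S(t);S_1(t),\dots,S_k(t))$ in both
copies. The magnetization need not obey~(\ref{eq:m}) in these models, and we
claim no noise bound for them.

\section{Discussion\label{sec:discussion}}

The noise bound for unbiased ensembles does not depend on any special property
of binomial tails. Indeed, the right side of~(\ref{eq:chain}) does not even use
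the independence of the inputs. Let $X$ be any bounded symmetric random variable
that is not almost surely zero, and let $a$ be a random variable on the same
space with $|a|\le1$ and $\mathbb{E}a=0$. The same four lines, with
$c=\mathbb{E}X^2/\mathbb{E}|X|$, give
\[
\mathbb{E}\bigl[a\,\rme^{hX}\bigr]\le
\frac{\mathbb{E}|X|}{\mathbb{E}X^2}\;\mathbb{E}\bigl[X\rme^{hX}\bigr],
\qquad h\ge0 .
\]
This covers, for example, weighted sums of spins with arbitrary Ising pair
couplings, to which the binomial formula for the slope of the majority map does
not apply.

Proposition~\ref{prop:main} is, as in~\cite{MS}, a statement about the
magnetization map, so the limit $N\to\infty$ is taken before $t\to\infty$. The
hypothesis that the ensemble is unbiased is also that of~\cite{MS}. It cannot be
dropped, since for $\theta>0$ it is equivalent to $f_\alpha(0)=0$. We have not
addressed the uniqueness of the fixed point for biased ensembles.

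\end{document}
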